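# Extreme opinions on the way to consensus in signed graphs and graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how extreme individual opinions can become under the repelling model, on undirected signed networks that do reach consensus. Let $n$ agents start with opinions in $[-1,1]$, and let $k\to\infty$ with $k/n$ bounded away from $1$. We determine the largest magnitude that $k$ agents can all reach, each at its own time. It is asymptotic to $\frac1\pi\sqrt{n/k}\,\log\min\{k,\sqrt n\}$ when edges have weights $\pm1$, and to $\frac1\pi\sqrt{n/k}\,\log k$ when real weights are allowed. We then consider signed graphons that reach consensus in mean square. For bounded initial conditions, almost every opinion is $o(\log\log t)$. We show that this order is optimal, through real-analytic examples in which the opinion of no agent converges.

**Index Terms:** Signed graphs; graphons; graph Laplacian; opinion dynamics; transient behavior; maximal inequalities

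## I. Introduction

Much of the theory of opinion dynamics is concerned with deciding whether a network reaches consensus. When antagonistic ties are present, the two standard models are the *opposing* and the *repelling* dynamics [1]–[3]. The opposing dynamics obeys a maximum principle: opinions that start in $[-1,1]$ remain there. The repelling dynamics has no such principle. Even in a network that is bound to agree, some agents may first be pushed beyond every initial opinion.

Prisant, Garin and Frasca [4] extended both models to signed graphons and proved that these approximate large graphs, in $L^2$ norm and on bounded time intervals. Their error bound contains the size of the most extreme opinion as a constant, and they point to long-time behavior as a topic for further study. This suggests a question: *if the repelling dynamics reaches consensus in $L^2$, what happens to the individuals?* The $L^2$ norm limits how many agents are extreme at the same instant. It does not prevent them from taking turns.

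In this paper we answer this question for graphs and for graphons. After deriving upper bounds in Theorem 1, we make two main contributions. First, Theorem 2 gives the exact asymptotics of the worst-case $k$-th largest peak opinion among $n$ agents, for $k\to\infty$ and $k\le(1-\delta)n$. For instance, there are signed graphs with degrees at most five that reach consensus from opinions in $[-1,1]$, although 99% of the agents reach magnitude $(\frac1{2\pi}-o(1))\log n$ on the way. Real weights double the worst case for these agents, whereas they make no asymptotic difference when $k\le\sqrt n$. Second, Theorem 4 provides real-analytic signed graphons on which the population reaches consensus in $L^2$ and no individual opinion converges. These examples show that the almost-everywhere estimates of Theorem 3 are sharp.

*Related work.* Consensus of the repelling model on graphs has been characterized through effective resistances [5], [6] and through eventual positivity [6], [7]. Eventual positivity implies that opinions return to their initial range after some time, but does not quantify the excursion before then. For a continuum of agents with non-negative, time-varying interactions, [8] compares $L^2$ and $L^\infty$ consensus, and [9] shows that the distribution of opinions can converge while individuals keep moving. Our analytic tools come from the theory of orthogonal series [10]–[13] and from ergodic theory [14]–[16]. Section VI details what we borrow from these works.

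*Outline.* Section II defines the dynamics and the peak opinions. Section III proves the upper bounds and Section IV constructs graphs that attain them. Section V studies individual opinions on graphons. Section VI compares our results with the literature, and Section VII concludes.

## II. Repelling dynamics and peak opinions

In this section, we recall the models and define the quantities of interest. Logarithms are natural, $a\sim b$ means $a/b\to1$, and $\|\cdot\|$ is the Euclidean norm, the $L^2$ norm, or the induced operator norm.

### A. Signed graphs

A *signed graph* on $n\ge2$ nodes is given by a symmetric matrix $A$ with zero diagonal and entries in $\{-1,0,1\}$. In a *weighted* signed graph, the entries lie in $[-1,1]$. The repelling dynamics is
$$\dot u_i(t)=\sum_{j=1}^nA_{ij}\big(u_j(t)-u_i(t)\big),\qquad u(0)=g .$$
We omit the speed parameter of [4], which only rescales time. The solution is $u(t)=e^{-tL}g$, where the Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$ has quadratic form
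$$Q(w)=w^\top Lw=\sum_{i<j}A_{ij}(w_i-w_j)^2 .$$
We call the graph *consensual* if $L$ is positive semidefinite and its kernel consists of the constants. This holds exactly when every solution converges to the average of its initial condition.

**Definition 1 (Peak opinions).** The *peak* of agent $i$ is $p_i=\sup_{t\ge0}|u_i(t)|$. We denote by $P(n,k)$ the supremum of the $k$-th largest peak, over all consensual signed graphs on $n$ nodes and all $g\in[-1,1]^n$. The same supremum over consensual weighted signed graphs is $P^{\rm w}(n,k)$. □

### B. Signed graphons

Let $I=[0,1]$. A *signed graphon* is a symmetric Borel function $W:I^2\to[-1,1]$. Its degree is $d_W(x)=\int_IW(x,y)\,dy$ and its Laplacian is the bounded self-adjoint operator
$$(L_Wf)(x)=\int_IW(x,y)\big(f(x)-f(y)\big)\,dy .$$
For bounded $g$, the repelling dynamics $\partial_tu=-L_Wu$, $u(\cdot,0)=g$, has the unique solution $u(\cdot,t)=e^{-tL_W}g$ [4, Thm. 1]. To follow individual agents, we use the version given for every $x$ by variation of constants:
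$$u(x,t)=e^{-d_W(x)t}g(x)+\int_0^te^{-d_W(x)(t-s)}\big\langle W(x,\cdot),e^{-sL_W}g\big\rangle\,ds.\tag{1}$$
It is continuously differentiable in $t$. We call $W$ *consensual* if $L_W$ is positive semidefinite and its kernel consists of the constants. By the spectral theorem, $u(\cdot,t)$ then converges in $L^2$ to $\bar g=\int_Ig$.

**Proposition 1.** *Let $W$ be consensual. For almost every $x$, we have $d_W(x)\ge0$ and $|u(x,t)|\le(1+t)\|g\|_\infty$ for all $t\ge 0$. Moreover, $u(x,t)\to\bar g$ whenever $d_W(x)>0$.*

*Proof.* If $d_W<0$ on a set of positive measure, there are $\varepsilon>0$ and a set $S$ with $0<|S|<\varepsilon$ on which $d_W\le-\varepsilon$. Then $\langle\mathbb 1_S,L_W\mathbb 1_S\rangle\le-\varepsilon|S|+|S|^2<0$, a contradiction. The other claims follow from (1), since the inner product there is bounded by $\|g\|$ in absolute value and converges to $d_W(x)\bar g$. ∎

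**Remark 1 (Opposing model).** The opposing dynamics satisfies the analogue of (1) with $d_{|W|}$ in place of $d_W$, and its Laplacian is positive semidefinite for every $W$. Hence its solution converges in $L^2$, and every agent with $d_{|W|}(x)>0$ converges. An agent with $d_{|W|}(x)=0$ is isolated and never moves. In the repelling model, instead, an agent of degree zero may have equal amounts of friends and enemies, and so feel a force without any damping. □

## III. Bounds on the peak opinions

The goal of this section is to bound the peaks from above. We need three lemmas. The first is the Rademacher–Menshov inequality [10], [11] with its known optimal leading constant (see [12], [13]).

**Lemma 1.** *If $f_1,\dots,f_K$ are pairwise orthogonal in an $L^2$ space, then*
$$\Big\|\max_{j\le K}|f_1+\dots+f_j|\Big\|\le\Big(\frac1\pi\log K+2\Big)\|f_1+\dots+f_K\| .$$

*Proof.* Let $c_r=4^{-r}\binom{2r}r$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{r=0}^sc_rc_{s-r}=1$, and $c_r^2\le1/(\pi r)$ for $r\geq1$. Thus $\Lambda=\sum_{r<K}c_r^2\le\frac1\pi\log K+2$. Set $h_r=\sum_{l\le r}c_{r-l}f_l$. Then $\sum_{l\le j}f_l=\sum_{r\le j}c_{j-r}h_r$, whose square is at most $\Lambda\sum_{r\le K}h_r^2$ by the Cauchy–Schwarz inequality. By orthogonality, $\sum_{r\le K}\|h_r\|^2\le\Lambda\sum_l\|f_l\|^2$. ∎

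The second lemma is a square-function estimate in the manner of [14], [16]. Let $L$ be the Laplacian of a consensual weighted graph or graphon, and let $E$ be its spectral measure. For $j\in\mathbb Z$, define
$$v_j=E\big([0,e^{-j})\big)g,\qquad R_j=\sup_{e^j\le t\le e^{j+1}}|u(\cdot,t)-v_j| ,$$
where the supremum is taken separately for each agent.

**Lemma 2.** *The function $R=(\sum_jR_j^2)^{1/2}$ satisfies $\|R\|\le3\|g\|$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$R_j\le|u(\cdot,e^j)-v_j|+\Big(\int_{e^j}^{e^{j+1}}t\,|\partial_tu(\cdot,t)|^2\,dt\Big)^{1/2}.$$
Since $|e^{-s}-\mathbb 1_{s<1}|\le\min\{s,1/s\}$, for every $\lambda\ge0$ we have
$$\sum_j\big(e^{-\lambda e^j}-\mathbb 1_{\lambda e^j<1}\big)^2\le\frac2{1-e^{-2}}<4,\qquad\int_0^\infty t\lambda^2e^{-2\lambda t}\,dt\le\frac14 .$$
The spectral theorem and the triangle inequality give $\|R\|\le(2+\frac12)\|g\|$. ∎

The third lemma says that a graph with unit weights has few distinct time scales.

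**Lemma 3 (Number of time scales).** *For a consensual signed graph on $n$ nodes, the sequence $(v_j)$ takes at most $\kappa_n=4+\sqrt{2n\log(2n)}$ distinct values.*

*Proof.* Suppose that the spectrum meets exactly $K$ of the intervals $[e^{-j-1},e^{-j})$, so that $(v_j)$ takes at most $K+1$ values. Choose eigenvalues $\mu_1>\dots>\mu_K$, one in each of these intervals. All eigenvalues are at most $2n$, and $\mu_r\le e^{2-r}\mu_1\le 2n\,e^{2-r}$. Up to sign, the product of all non-zero eigenvalues is a coefficient of the characteristic polynomial, so it is a positive integer. Therefore
$$1\le(2n)^n\prod_{r=1}^Ke^{2-r}=(2n)^ne^{-K(K-3)/2},$$
which gives $K\le3+\sqrt{2n\log(2n)}$. ∎

**Theorem 1 (Peak estimates).** *Let $\|g\|_\infty\le1$.*

1. *For a consensual weighted signed graph on $n$ nodes and any set $S$ of $k$ nodes,*
$$\Big(\sum_{i\in S}p_i^2\Big)^{1/2}\le\Big(\frac1\pi\log k+5\Big)\sqrt n .$$
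*If the weights are in $\{-1,0,1\}$, then $\log k$ can be replaced by $\log\min\{k,\kappa_n\}$.*
2. *For a consensual signed graphon and $T\ge1$,*
$$\Big\|\sup_{t\le T}|u(\cdot,t)|\Big\|\le\frac1\pi\log(1+\log T)+7 .$$

*Proof.* Let $J\subset\mathbb Z$ be finite. Listed by decreasing index, the $v_j$ with $j\in J$ are the partial sums of $|J|$ orthogonal terms. Lemma 1 gives
$$\Big\|\max_{j\in J}|v_j|\Big\|\le\Big(\frac1\pi\log|J|+2\Big)\|g\|.\tag{2}$$

1) The sequence $(v_j)$ takes finitely many values, so $\max_j|v_j(i)|$ is attained at some index $j(i)$. Then $p_i\le|v_{j(i)}(i)|+R(i)$. We apply (2) with $J=\{j(i):i\in S\}$, together with Lemma 2 and $\|g\|\le\sqrt n$. For unit weights we may instead let $J$ contain one index for each distinct value of $(v_j)$, and use Lemma 3.

2) For $t\le1$, Proposition 1 gives $|u|\le2$. For $1\le t\le T$, we use Lemma 2 and (2) with $J=\{0,\dots,\lfloor\log T\rfloor\}$. ∎

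## IV. Signed graphs that attain the bounds

In this section we show that Theorem 1 is asymptotically exact. Subsection IV-A describes a peak that travels through the population. Subsection IV-B shows that a graph with unit weights can be made to erase prescribed orthogonal components of the opinion vector, one after the other. Subsection IV-C combines the two.

### A. A travelling peak

For an odd integer $K\ge3$ and $1\le l,j\le K$, define
$$\beta_l(x)=\frac2K\sum_{1\le r<K/2}\sin2\pi r\Big(x-\frac lK\Big),\qquad B_j=\beta_1+\dots+\beta_j .$$
This is a version of the classical Hilbert-transform example for Lemma 1. By *grid* we mean $\{a/K:1\le a\le K\}$.

**Lemma 4.** *We have $|\beta_l|\le1$ and $B_K=0$. Moreover:*

1. *For both the Lebesgue measure on $I$ and the uniform probability on the grid, the $\beta_l$ have mean zero and $\langle\beta_l,\beta_{l'}\rangle=\mathbb 1_{l=l'}/K-1/K^2$.*
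2. *For every real $x$, $\max_j|B_j(x)|\ge\frac1{2\pi}\log K-1$.*
3. *For all but at most $K/\log K$ grid points $x$, $\max_j|B_j(x)|\ge\frac1\pi\log K-1-\sqrt{\log K}$.*

*Proof.* The first two assertions are immediate. Sines and cosines of frequencies below $K/2$ have the same orthogonality relations for both measures. Hence the means vanish and $\langle\beta_l,\beta_{l'}\rangle=\frac2{K^2}\sum_r\cos\frac{2\pi r(l-l')}K$, which gives 1).

The identity $2\sin a\sin c=\cos(a-c)-\cos(a+c)$, with $c=\pi r/K$, makes $B_j$ telescope:
$$B_j(x)=G\Big(x-\frac{j+1/2}K\Big)-G\Big(x-\frac1{2K}\Big),\qquad G(y)=\frac1K\sum_{1\le r<K/2}\frac{\cos2\pi ry}{\sin(\pi r/K)} .$$
For every $x$, there is a $j$ such that $y=x-(j+\frac12)/K$ is within $\frac1{2K}$ of an integer. For this $j$,
$$G(y)\ge\frac1K\sum_{1\le r<K/2}\cot\frac{\pi r}K\ge\int_{1/K}^{1/2}\cot\pi s\,ds\ge\frac1\pi\log K-1.\tag{3}$$
The numbers $G(x-(j'+\frac12)/K)$, $1\le j'\le K$, sum to zero, so one of them is non-positive. Then $B_j(x)-B_{j'}(x)\ge\frac1\pi\log K-1$, which gives 2).

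Finally, the mean of $G(x-\frac1{2K})^2$ over the grid equals $\frac1{2K^2}\sum_r\sin^{-2}(\pi r/K)\le\frac18\sum_rr^{-2}<1$. Chebyshev's inequality and (3) give 3). ∎

### B. Prescribing the dynamics with unit weights

Let $b=\lceil\log^2n\rceil$ and $\rho=2^{-b}$, so that $\rho$ decays faster than any power of $n$. Let $t_j=\rho^{-2j-1}$. Given orthonormal vectors $\phi_1,\dots,\phi_K\in\mathbb R^n$ orthogonal to $\mathbf 1$, we look for a consensual graph such that
$$\big\|e^{-t_jL}\phi_l-\mathbb 1_{l>j}\,\phi_l\big\|\le n^{-2}\qquad\text{for all }1\le j,l\le K.\tag{4}$$

With real weights this is easy. Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\phi_1,\dots,\phi_K\}^\perp$ and take
$$L=\Pi+\sum_{l=1}^K\rho^{2l}\phi_l\phi_l^\top .\tag{5}$$
This matrix is positive semidefinite, has kernel $\mathbb R\mathbf 1$, and has norm at most one. It is therefore the Laplacian of a consensual weighted signed graph, and the errors in (4) are at most $\rho$.

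With unit weights, the small coefficients must be produced by the topology. We call $\chi\in\mathbb R^n$ a *group of size $m$* if its non-zero entries are the value $1$, repeated $m$ times, and the values $2^{-s}$ for $1\le s<b$, each repeated three times. Notice that $m\le\|\chi\|^2\le m+1$.

**Proposition 2 (Realization by a signed graph).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $\chi_1,\dots,\chi_N$ be groups with disjoint supports and sizes $m_a\ge2$, such that*
$$\textstyle\sum_am_a+25N^2b\le n .$$
*Let $\phi_1,\dots,\phi_K$ be orthonormal vectors in their span, orthogonal to $\mathbf 1$. Then some consensual signed graph on $n$ nodes, with at most five neighbors per node, satisfies (4).*

*Proof.* We write $X\lesssim Y$ if $X\le n^CY$ for an absolute constant $C$.

*Step 1: wires and gates.* A *wire* is a path of positive edges. We start with $N+1$ *source* wires: wire $0$ has one node, and wire $a$ has $m_a-1$ nodes for $1\le a\le N$. Applying a *gate* to two distinct wires consists of three operations:

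- append a new node $x$ to the first wire and a new node $y$ to the second;
- create a new *output* wire with two nodes $z,z'$;
- add the positive edges $xz,xz',yz,yz'$ and the negative edge $xy$.

The last five edges contribute to the quadratic form exactly
$$2\Big(w_z-\frac{w_x+w_y}2\Big)^2+2\Big(w_{z'}-\frac{w_x+w_y}2\Big)^2 .$$
Thus the form $Q_0$ of any network of wires and gates is a sum of squares. We call $w$ *consistent* if $Q_0(w)=0$, that is, if $w$ is constant on each wire and each output is the mean of its two inputs. A consistent vector is determined by its values on the sources, which are arbitrary.

For any $w$, let $\tilde w$ be the consistent vector that agrees with $w$ at the first node of each source. Consider the other nodes in order of creation. At each of them, $|w-\tilde w|$ exceeds its maximum over the earlier nodes by at most $\sqrt{Q_0(w)}$. In a network with $n$ nodes, therefore,
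$$\|w-\tilde w\|_\infty\le n\sqrt{Q_0(w)} .\tag{6}$$

*Step 2: convex combinations.* Take distinct wires and non-negative dyadic weights that sum to one, with $D$ non-zero binary digits in total. Then $D-1$ gates produce a wire that carries this convex combination in every consistent vector. Indeed, list a pair (wire, $2^{-s}$) for each non-zero digit. As long as the list has several pairs, its smallest weight occurs at least twice, because the weights sum to one. Two such pairs belong to distinct wires. Apply a gate to these wires and replace the two pairs by the output, with the weight doubled.

*Step 3: the graph.* For each $a\ge1$, apply $b$ gates in series: the first to wires $a$ and $0$, and each of the others to the previous output and wire $0$. Call the last output $\omega_a$. Wire $a$ and the first $b-1$ outputs will not be used again, so they have $m_a$ nodes and three nodes each, respectively. We identify these nodes with the support of $\chi_a$, matching the $s$-th output with the entries $2^{-s}$.

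Complete $\phi_1,\dots,\phi_K$ to an orthonormal basis $\phi_1,\dots,\phi_N$ of the span of the groups, and set $M_{la}=\langle\phi_l,\chi_a\rangle$. The matrix $M$ is an orthogonal matrix times $\operatorname{diag}(\|\chi_a\|)$, so $\|M^{-1}\|\le1$. Also, $\sum_a|M_{la}|\le\sqrt n$. Let $V_{la}$ be $M_{la}/n$, rounded towards zero to a multiple of $\rho$. Then $\|nV-M\|\le n^2\rho$, so for large $n$ the matrix $V$ is invertible and $\|(nV)^{-1}\|\le2$.

For each $l\le N$ and each sign, use Step 2 to build a wire with weight $\rho^{l-1}\max\{\pm V_{la},0\}$ on each $\omega_a$ and the remaining weight on wire $0$. The weight on $\omega_a$ has at most $b$ non-zero digits, and the weight on wire $0$ has at most $lb$, so $D\le2Nb$. The two wires built for $l$ are distinct, because row $l$ of $V$ is non-zero. Append one node to each and join these two nodes by a positive edge. Let $\sigma_l(w)$ be the difference of $w$ across this edge.

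We have used at most $5N^2b$ gates, each adding four nodes, so there are at most $\sum_am_a+25N^2b$ nodes. We lengthen wire $0$ until there are exactly $n$. The graph is simple, every node has at most five neighbors, and
$$Q(w)=Q_0(w)+\sum_{l=1}^N\sigma_l(w)^2 .$$

Let $\hat\chi_a$ be the consistent vector equal to $1$ on source $a$ and to $0$ on the other sources. It agrees with $\chi_a$ on the support of $\chi_a$ and lies in $[0,\rho]$ elsewhere, so $\|\hat\chi_a-\chi_a\|\lesssim\rho$. The consistent vectors are those of the form $c\mathbf 1+\sum_a\xi_a\hat\chi_a$. Such a vector equals $c+\rho\xi_a$ on $\omega_a$, and hence
$$\sigma_l\Big(c\mathbf 1+\sum_a\xi_a\hat\chi_a\Big)=\rho^l(V\xi)_l .\tag{7}$$
Since $V$ is invertible, $Q$ vanishes only on the constants. The graph is consensual.

*Step 4: the case $l>j$.* Let $\mathbf e_l$ be the $l$-th standard basis vector of $\mathbb R^N$, so that $\phi_l=\sum_a(M^{-1}\mathbf e_l)_a\chi_a$. Set $\xi=(nV)^{-1}\mathbf e_l$ and $\hat\phi_l=\sum_a\xi_a\hat\chi_a$. Then $\|\hat\phi_l-\phi_l\|\lesssim\rho$, and $Q(\hat\phi_l)=\rho^{2l}/n^2$ by (7). Since $(1-e^{-s})^2\le s$ for $s\ge0$,
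$$\|e^{-t_jL}\hat\phi_l-\hat\phi_l\|^2\le t_jQ(\hat\phi_l)\le\rho .$$
As $e^{-t_jL}$ is a contraction, $\|e^{-t_jL}\phi_l-\phi_l\|\lesssim\rho^{1/2}$.

*Step 5: the case $l\le j$.* Let $\|w\|\le1$ and write $\tilde w=c\mathbf 1+\sum_a\xi_a\hat\chi_a$, where $|\xi_a|\le2$. By (6) and (7),
$$\rho^l|(V\xi)_l|\le|\sigma_l(w)|+2n\sqrt{Q_0(w)}\lesssim\sqrt{Q(w)} .$$
Since $\phi_l\perp\mathbf 1$, we also have $|\langle\phi_l,\tilde w\rangle-n(V\xi)_l|\lesssim\rho$. Using (6) again,
$$|\langle\phi_l,w\rangle|\lesssim\rho^{-l}\sqrt{Q(w)}+\rho .$$
Take $w=e^{-2t_jL}\phi_l$, for which $Q(w)\le\sup_{\lambda\geq 0}\lambda e^{-4t_j\lambda}\le\rho^{2j+1}$. We obtain $\|e^{-t_jL}\phi_l\|^2=\langle\phi_l,w\rangle\lesssim\rho^{1/2}$.

In both cases the error is at most $n^C\rho^{1/4}$, which is below $n^{-2}$ for $n\ge n_0$. ∎

### C. Worst-case peaks

We can now prove our main result on graphs.

**Theorem 2 (Worst-case peak opinions).** *Fix $\delta\in(0,1)$. Let $k=k(n)\to\infty$ with $k\le(1-\delta)n$. Then, as $n\to\infty$,*
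$$P(n,k)\sim\frac1\pi\sqrt{\frac nk}\,\log\min\{k,\sqrt n\},\qquad P^{\rm w}(n,k)\sim\frac1\pi\sqrt{\frac nk}\,\log k .$$
*The first relation remains true if only graphs with at most five neighbors per node are allowed.*

*Proof.* For the upper bounds, apply Theorem 1 to the $k$ nodes with the largest peaks, and observe that $\log\min\{k,\kappa_n\}\sim\log\min\{k,\sqrt n\}$.

For the lower bound on $P(n,k)$, let $K$ be the largest odd integer not exceeding $\min\{k/\log k,\ \sqrt n/\log^2n\}$. Then $\log K\sim\log\min\{k,\sqrt n\}$. Set $N=2K+2$ and
$$m=\Big\lceil\frac k{2K(1-1/\log K)}\Big\rceil,\qquad m_0=\Big\lfloor\frac{n-2Km-25N^2b}2\Big\rfloor .$$
We have $m\to\infty$, $2Km\sim k$ and $N^2b=o(n)$, so $m_0\ge\delta n/3$ for large $n$. Choose groups $\chi_{a,+},\chi_{a,-}$ for $0\le a\le K$, with disjoint supports, of size $m_0$ if $a=0$ and of size $m$ otherwise. The initial condition is
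$$g=\sum_{a=0}^K(\chi_{a,+}-\chi_{a,-}) .$$
It satisfies $\|g\|_\infty=1$, $g\perp\mathbf 1$ and $\|g\|^2\sim n$. For $1\le l\le K$, define
$$\gamma_l=\theta\sum_{a=1}^K\beta_l\Big(\frac aK\Big)(\chi_{a,+}+\chi_{a,-}),\qquad\theta=\frac{\|g\|}{\sqrt{2K}\,\|\chi_{1,+}\|}\sim\sqrt{\frac nk}.$$
These vectors are orthogonal to $g$. By Lemma 4, they are orthogonal to $\mathbf 1$, they sum to zero, and $\langle\gamma_l,\gamma_{l'}\rangle=\|g\|^2(\mathbb 1_{l=l'}/K-1/K^2)$. Hence the vectors $f_l=g/K+\gamma_l$ are pairwise orthogonal, are orthogonal to $\mathbf 1$, have norm $\|g\|/\sqrt K$, and sum to $g$.

Apply Proposition 2 with $\phi_l=f_l/\|f_l\|$. By (4),
$$\Big\|u(t_j)-\Big(g-\sum_{l\le j}f_l\Big)\Big\|\le\sqrt{Kn}\;n^{-2}\le1 .$$
Let $a\ge1$. At each of the $2m$ nodes $i$ where $\chi_{a,+}$ or $\chi_{a,-}$ equals $1$, the vector in parentheses takes the value $\pm(1-j/K)-\theta B_j(a/K)$. Thus
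$$p_i\ge\theta\max_j|B_j(a/K)|-2 .$$
By part 3) of Lemma 4, at least $2mK(1-1/\log K)\ge k$ nodes have a peak of at least $(1-o(1))\frac\theta\pi\log K$, as claimed.

For $P^{\rm w}(n,k)$, let $K$ be the largest odd integer not exceeding $k/\log k$. Replace the groups by indicator vectors of disjoint sets of the same sizes, drop the term $25N^2b$ from $m_0$, and use (5) in place of Proposition 2. The rest of the argument is unchanged. ∎

**Remark 2 (Sharpness for graphons).** The constant $1/\pi$ in part 2) of Theorem 1 is also optimal. Given a large $T$, take the weighted example with $n=\lfloor\log T/(\log\log T)^3\rfloor$ and $k=\lfloor n/2\rfloor$, and view it as a step graphon on $n$ equal intervals. Its Laplacian acts as $L/n$ on step functions. On their orthogonal complement it acts as multiplication by $L_{ii}/n>0$ on the $i$-th interval, so the graphon is consensual. The opinions used in the proof occur by time $nt_K$, and $\log(nt_K)=O(n\log^2n)=o(\log T)$. Hence $\|\sup_{t\le T}|u(\cdot,t)|\|\ge(\frac1\pi-o(1))\log\log T$. □

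## V. Individual opinions on signed graphons

On a consensual graph, every agent eventually settles. A graphon can have infinitely many time scales, and in this section we show that the excursions can then go on forever.

### A. Growth and convergence of almost every opinion

We use the Rademacher–Menshov theorem [10], [11]: if $f_2,f_3,\dots$ are pairwise orthogonal in $L^2(I)$ and $\sum_j\|f_j\|^2\log^2j<\infty$, then $\sum_jf_j$ converges almost everywhere.

**Theorem 3 (Almost-everywhere behavior).** *Let $W$ be a consensual signed graphon and let $g$ be bounded.*

1. *For almost every $x$, $u(x,t)=o(\log\log t)$ as $t\to\infty$.*
2. *If $\|u(\cdot,t)-\bar g\|=O((\log\log t)^{-\alpha})$ for some $\alpha>1$, then $u(x,t)\to\bar g$ for almost every $x$.*

*Proof.* We may assume $\bar g=0$, so that $\|v_j\|\to0$ as $j\to\infty$. By Lemma 2, $R_j\to0$ almost everywhere, so it suffices to study $v_j$. The differences $\Delta_j=v_j-v_{j+1}$ are orthogonal and $\sum_{j\ge i}\|\Delta_j\|^2=\|v_i\|^2$.

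1) The series $\sum_{j\ge2}\Delta_j/\log j$ converges almost everywhere by the Rademacher–Menshov theorem. Kronecker's lemma gives $v_j(x)=o(\log j)$, and $\log j\le\log\log t$ for $t\ge e^j$.

2) By the spectral theorem, $\|v_i\|\le e\,\|u(\cdot,e^i)\|=O((\log i)^{-\alpha})$. Therefore
$$\sum_{j\ge2}\|\Delta_j\|^2\log^2j=\sum_{i\ge2}\big(\log^2i-\log^2(i-1)\big)\|v_i\|^2<\infty .$$
Hence $v_j$ converges almost everywhere, necessarily to its $L^2$ limit $0$. ∎

### B. Graphons on which no opinion converges

One might hope to improve Theorem 3 by assuming that the graphon and the initial condition are regular. The next result rules this out. We fix the real-analytic initial condition
$$g=\sum_{m\ge1}h_m,\qquad h_m(x)=2^{-m}\cos2\pi(2m-1)x,\tag{8}$$
for which $|g|\le1$ and $\bar g=0$.

**Theorem 4 (Consensus without individual convergence).** *Let $g$ be given by (8).*

1. *For every positive function $\eta$ with $\eta(t)\to0$ as $t\to\infty$, there is a real-analytic consensual signed graphon such that*
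$$\limsup_{t\to\infty}\frac{|u(x,t)|}{\eta(t)\log\log t}=\infty\qquad\text{for every }x\in I .$$
2. *There is a real-analytic consensual signed graphon such that $\|u(\cdot,t)\|=O(1/\log\log t)$ and $\limsup_{t\to\infty}|u(x,t)|\ge\frac1{10}$ for every $x\in I$.*

*In both examples, there is no $x\in I$ for which $u(x,t)$ has a limit.*

*Proof.* Let $K_m$ be odd integers with $K_1\ge9$ and $K_{m+1}\ge K_m^2$, so that $\log K_m\ge2^m$. Set $\nu_1=2$ and $\nu_{m+1}=\nu_mK_m$. By induction, $\nu_m\le K_m$. The sets $F_m=\{\nu_mr:1\le r<K_m/2\}$ are disjoint, and $F_m$ consists of even integers below $K_m^2$. Let $\beta^{(m)}_l$ and $B^{(m)}_j$ be the functions of Lemma 4 for $K=K_m$, and define
$$f_{m,l}(x)=\frac{h_m(x)}{K_m}+\|h_m\|\,\beta^{(m)}_l(\nu_mx),\qquad1\le l\le K_m .$$
For fixed $m$, Lemma 4 shows that these functions are orthogonal, have norm $\|h_m\|/\sqrt{K_m}$, are bounded by $1$, and sum to $h_m$. They lie in the $K_m$-dimensional space spanned by $h_m$ and by the sines and cosines with frequencies in $F_m$, so they form a basis of it. These spaces are mutually orthogonal.

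Let $\phi_{m,l}=f_{m,l}/\|f_{m,l}\|$. Let $\Psi$ be the set of functions $\sqrt2\cos2\pi sx$ and $\sqrt2\sin2\pi sx$, with integer $s\ge1$, that lie in none of these spaces, and write $s_\psi$ for the frequency of $\psi\in\Psi$. The constant $1$, the $\phi_{m,l}$ and the elements of $\Psi$ form an orthonormal basis of $L^2(I)$. With $\lambda_{m,l}=e^{-lK_m^3}$, set
$$W(x,y)=-\sum_{m,l}\lambda_{m,l}\,\phi_{m,l}(x)\phi_{m,l}(y)-\sum_{\psi\in\Psi}e^{-3s_\psi^2}\,\psi(x)\psi(y).$$

For complex $z$ we have $|\phi_{m,l}(z)|\le2\sqrt{K_m}\,e^{2\pi K_m^2|\operatorname{Im}z|}$ and $|\psi(z)|\le\sqrt2\,e^{2\pi s_\psi|\operatorname{Im}z|}$. Both series thus converge locally uniformly on $\mathbb C^2$, and $W$ is real-analytic. On $I^2$,
$$|W|\le4\sum_mK_m^2e^{-K_m^3}+4\sum_{s\ge1}e^{-3s^2}<1 .$$
Since $d_W=0$, the operator $L_W$ is diagonal in our basis, and all its eigenvalues are positive except the one of the constant function. Hence $W$ is consensual, and
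$$u(x,t)=g(x)-\sum_{m,l}\big(1-e^{-\lambda_{m,l}t}\big)f_{m,l}(x).\tag{9}$$
The identity holds for every $x$, since the right-hand sides of (1) and (9) are both continuous in $x$.

Consider the times $t_{m,j}=e^{(j+1/2)K_m^3}$ for $1\le j\le K_m$. They satisfy $\log\log t_{m,j}\le5\log K_m$. Order the pairs of indices lexicographically. The growth of $K_m$ gives
$$\lambda_{m',l}\,t_{m,j}\ge e^{K_m^3/2}\ \text{ if }(m',l)\le(m,j),\qquad\lambda_{m',l}\,t_{m,j}\le e^{-K_{m'}^3/2}\ \text{ otherwise}.\tag{10}$$
In (9) at time $t_{m,j}$, replace each coefficient by $1$ in the first case and by $0$ in the second. There are at most $2K_m$ pairs in the first case, so the total error is at most $3\sum_{m'\ge m}K_{m'}e^{-K_{m'}^3/2}$. As $|h_{m'}|\le2^{-m'}$, we obtain
$$u(x,t_{m,j})=-\|h_m\|\,B^{(m)}_j(\nu_mx)+o(1)$$
as $m\to\infty$, uniformly in $x$ and $j$. Taking $j=K_m$ shows that $u(x,t_{m,K_m})\to0$. On the other hand, $\|h_m\|=2^{-m}/\sqrt2$ and $2\sqrt2\,\pi<9$. Part 2) of Lemma 4 then gives, for large $m$ and every $x$,
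$$\max_j|u(x,t_{m,j})|\ge\frac{2^{-m}\log K_m}{10}\ge\frac1{10}.\tag{11}$$
Thus no opinion has a limit.

For 1), choose $K_m$ so large that $\eta(t)\le4^{-m}$ for all $t\ge K_m$. At the time that attains the maximum in (11), the ratio in the statement is at least $2^m/50$.

For 2), choose $K_m=3^{2^m}$. For $t_{m,K_m}\le t\le t_{m+1,K_{m+1}}$, the first case of (10) gives
$$\|u(\cdot,t)\|\le e^{-K_m^3/2}\|g\|+\Big\|\sum_{m'>m}h_{m'}\Big\|=O(2^{-m}),$$
while $\log\log t\le5\log K_{m+1}=O(2^m)$. ∎

## VI. Discussion

We now compare our results with earlier work.

The approximation theorems of [4] concern the $L^2$ norm on bounded intervals and involve the constant $C_{u,T}=\operatorname{ess\,sup}_{x\in I,\,t\le T}|u(x,t)|$. For consensual graphons, Proposition 1 shows that it grows at most linearly in $T$. Theorem 4 shows that it can be unbounded, even for analytic data. The non-convergent example of [9] relies on time-varying weights and does not approach consensus. In Theorem 4 the weights are constant in time, and $L^2$ consensus holds from every initial condition.

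Lemmas 1, 2 and 4 are classical in substance, and we have proved them to keep track of the constants. The weighted half of Theorem 2 follows quickly from them, because every symmetric matrix with zero row sums is a repelling Laplacian. Burkholder [15] showed that the iterates of a self-adjoint contraction of $L^2$ can diverge almost everywhere, in contrast with Stein's theorem for Markov operators [14]. Gaposhkin [16] gave spectral criteria with iterated logarithms for the ergodic averages of normal operators, and Theorem 3 is an adaptation of that approach. Theorem 4 follows Menshov's method of superposing finite examples [11]. Its contribution is that the optimal rates are attained at every point by the Laplacian of an analytic signed graphon, from a fixed analytic initial condition.

The main new step is the treatment of unit weights, which is the graph model of [4]. There the classical constant is not attained: for $k$ proportional to $n$, integrality halves it. Lemma 3 allows at most $n^{1/2+o(1)}$ time scales, and Proposition 2 realizes $n^{1/2-o(1)}$ of them with prescribed modes. Our gate is the borderline case of the effective-resistance condition of [5]. The pairing of binary digits in Step 2 was used by Kyng and Zhang [17] to reduce general linear systems to structured ones. Exponentially ill-conditioned matrices with small integer entries are also well known [18].

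Our results concern worst cases, and the examples are necessarily slow. Indeed, part 2) of Theorem 1, applied to step graphons, shows that a positive fraction of the agents cannot reach magnitude $c\log n$ before time $\exp(n^{c'})$, where $c'>0$ depends on $c$ and on the fraction. On polynomial horizons, the root-mean-square peak of any consensual signed graph with initial opinions in $[-1,1]$ is $O(\log\log n)$.

## VII. Conclusion

In this paper we studied individual opinions in repelling networks that reach consensus. On graphs, we found the exact asymptotics of the worst-case $k$-th largest peak for $k\to\infty$ with $k\le(1-\delta)n$, and a change of regime at $k=\sqrt n$ that is specific to unit weights. On graphons, we showed that mean-square consensus is compatible with the divergence of every opinion, and that $o(\log\log t)$ is the optimal almost-everywhere bound. We have not determined the smallest peak $P(n,n)$ for unit weights, since our construction gives no lower bound on the peaks of its $o(n)$ auxiliary nodes.
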